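# The least consumer disutility at which loads can balance a grid through noisy local frequency measurements and inter-load communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider flexible loads that offset a randomly drifting generation imbalance. Each load has its own noisy estimate of the mismatch and can exchange messages with its neighbors in a graph. We determine the least excess disutility at which a large population can hold the mean-square mismatch below a small level $U$. The minimum is over all algorithms, including nonlinear ones that signal through the grid. Without communication, it is asymptotic to $\frac{\sigma^2q}{\pi^2U}\log^2\frac{\sigma^2q}{U^2}$, where $\sigma^2$ is the measurement variance and $q$ is the variance of one generation increment. On graphs with regular volume growth, we determine it up to a constant factor. The answer is an integral of neighborhood sizes, and it involves neither the number of loads nor the spectral gap. We also show that a linear algorithm can keep both mismatch and excess disutility finite if and only if the graph is connected, whereas a nonlinear one can do so on every graph. One algorithm, with two choices of filter, gives the upper bounds. It exchanges no gradient, consumption, or disutility information.

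## I. Introduction

Renewable generation changes all the time, and a power grid needs resources that follow these changes. Flexible loads are one such resource. Since grid frequency can be measured anywhere, each load can estimate the consumption-generation mismatch without a central coordinator.

These estimates are noisy, and the noise differs from load to load. Loads that act on them drift away from the allocation that is cheapest for consumers. Zhao, Topcu, and Low [1] counter the drift by averaging dual variables over a communication graph. Brooks and Barooah [2] exchange gradients instead, and they analyze the convergence of their Distributed Gradient Projection (DGP) algorithm after a single step change in generation. They pose the underlying problem as one of balancing service to the grid against cost to the consumer. They also report that their simulations are insensitive to the size and structure of the network, and they suggest that the frequency acts as a virtual link to a central node.

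A convergence theorem does not say what the best balance is, or how much the virtual link is worth. The difficulty is that this link carries the very signal the loads are trying to remove. The better they regulate, the less each of them can learn.

Earlier studies of this trade-off fix the form of the controller. Decentralized integral control is not robust to measurement errors [3]. A leaky integrator restores robustness at the price of a frequency offset [4], and near-optimal dispatch without communication is studied in [5]. Measurement noise degrades distributed averaging integral control [6]. Tegling and Sandberg [7] show that the degradation grows with the network, and they conclude that large sparse networks may require centralized integral control. We know of no characterization of the trade-off that covers all controllers.

Such a characterization must allow for signaling through the plant, as in Witsenhausen's counterexample [8]; see [9] for recent work. The closest infinite-horizon result is due to Park and Sahai [10], who solve a scalar two-controller problem within a constant factor. For a random-walk plant, one linear controller suffices in their problem. Here the effort must be shared among the loads, and the answer is different.

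In this paper, we keep the architecture of [1], [2] and let generation follow a random walk. We make three contributions.

1. Without communication, we find the optimal trade-off with its exact leading constant (Theorem 1).
2. With communication, we find it up to a constant factor on all graphs with regular volume growth (Theorem 2). On the path graph used in [2], the optimum is independent of the number of loads $n$. Every constant-step tuning of DGP is worse by a factor of at least order $n$.
3. We show that connectivity of the graph is exactly what linear algorithms need, and that nonlinear algorithms do not need it (Theorem 3).

Several ingredients come from other fields. The square root of the summation operator, and the constant $1/\pi$ attached to it, are known from private continual counting [11], [12]. One lower bound uses the identity of Guo, Shamai, and Verdú [13], in the manner of converses for degraded broadcast channels with feedback [14]. Our synchronization step combines Kuramoto-type coupling, phase modulation over a sum channel [15], and random Fourier features [16].

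Section II states the problem, and Section III describes the algorithm. Section IV contains the results and their proofs. Section V compares the optimum with DGP, and Section VI concludes.

## II. Problem Formulation

The grid has a single frequency and $n$ controllable loads. Load $i$ changes its consumption by $d_i$ and incurs the disutility $f_i(d_i)=d_i^2/p_i$, where $p_i>0$. We choose the unit of disutility so that $\sum_ip_i=1$, and we write $d_i=p_ix_i$. For $x\in\mathbb R^n$, let
$$\bar x=\sum_ip_ix_i,\qquad \operatorname{Var}_p(x)=\sum_ip_i(x_i-\bar x)^2 .$$
The total change in consumption is $\bar x$, and the total disutility is $\bar x^2+\operatorname{Var}_p(x)$. The best allocation of the same total costs $\bar x^2$. We therefore call $\operatorname{Var}_p(x)$ the *excess disutility*.

At times $k=1,2,\dots$, the generation deviation, the mismatch, and load $i$'s estimate of the mismatch are
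$$g[k]=\sqrt q\sum_{l=1}^kw[l],\qquad u[k]=g[k]-\bar x[k],\qquad y_i[k]=u[k]+\sigma\xi_i[k].$$
Here $q,\sigma>0$, and all $w[k]$ and $\xi_i[k]$ are independent standard normal variables. In [1], [2], the estimate is computed from the local frequency by a state estimator. We model its error directly and refer to $y_i[k]$ as a measurement.

Messages travel one edge per step in an undirected graph $\mathcal G$, which need not be connected. Let
$$B_i(r)=\{j:\operatorname{dist}(i,j)<r\},\qquad b(r)=\min_i|B_i(r)| .$$
The loads share a clock and a random seed that is independent of $w$ and $\xi$. Let $\mathcal Y_i[k]$ be the $\sigma$-algebra generated by the seed and by the $y_j[l]$ with $l<k$ and $j\in B_i(k-l)$.

An *algorithm* is any rule under which $x_i[k]$ is a measurable function of these data. The rule may depend on all parameters of the problem. This covers every message-passing protocol, with no limit on memory or message size. An algorithm is *linear* if $x_i[k]$ is a linear combination of the available measurements, with deterministic coefficients that may depend on $i$ and $k$.

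Service and cost are measured by
$$U_T=\frac1T\sum_{k=1}^T\mathbb E\,u[k]^2,\qquad D_T=\frac1T\sum_{k=1}^T\mathbb E\operatorname{Var}_p(x[k]).$$
Their upper limits as $T\to\infty$ are denoted by $U_\infty$ and $D_\infty$. The problem is to find
$$D^*(U)=\inf\{D_\infty:\ U_\infty\le U\},$$
where the infimum is over all algorithms.

The answer is expressed through
$$\tau=\frac Uq,\qquad \Lambda=\frac{\sigma^2q}{U^2\,b(\tau)},\qquad L=\log\Lambda,\qquad \Phi=\int_\tau^{\Lambda\tau}\frac{dr}{r\sqrt{b(r)}} .$$
Generation drifts by about $\sqrt U$ in $\tau$ steps. In that time a load can collect on the order of $\tau b(\tau)$ measurements, whose average has noise variance $\Lambda U$. We study large $\Lambda$, where the population must regulate more accurately than any one load can measure in the time available.

## III. Probe-and-Filter (PF) Algorithm

Each load keeps a baseline $v_i$, initially zero, and adds to it a filtered version of recent measurements. Noise makes the baselines drift apart. To pull them together, each load occasionally adds a pulse that encodes its baseline as a phase. The grid sums these pulses, and each load compares the sum with its own phase.

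The parameters are integers $N>M\ge0$ and nonnegative gains $K_0=1,K_1,\dots,K_N$. The step response $h$ is defined by
$$\sum_{a=0}^mK_ah_{m-a}=1,\qquad 0\le m\le N. \tag{1}$$
Set
$$H=\sum_{a=0}^Nh_a^2,\qquad V=\sigma^2\sum_{a=1}^N\frac{K_a^2}{b(a)},\qquad s^2=\sigma^2\sum_{a=M+1}^N\frac{K_a^2}{b(a)},$$
$$\Gamma=\sum_{a=0}^MK_a,\qquad A^2=q+\frac{\sigma^2}{b(N)},\qquad \ell=2000\,s .$$
The parameters are *admissible* if $h_0\ge\dots\ge h_N\ge0$, $\Gamma h_{N-M}\le\frac12$, and $s>0$.

Time is divided into epochs of $N+2$ steps, numbered $m=-2,\dots,N-1$. Step $N$ is the first step of the next epoch. Let $Y_i^a[m]$ be the average of $y_j[m]$ over $j\in B_i(a)$. Load $i$ knows this number by step $m+a$.

***PF Algorithm*** (one epoch at load $i$):

1. From the seed, draw a fresh independent pair $(\theta,\theta')$, common to all loads. Here $\theta$ is exponential with mean one and $\theta'$ is uniform on $[0,2\pi)$. Put $\phi_i=\theta v_i/\ell+\theta'$, and apply
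$$x_i[-2]=v_i-A\cos\phi_i,\qquad x_i[-1]=v_i+A\cos\phi_i .$$
2. For $m=0,\dots,N-1$, apply
$$x_i[m]=v_i+\sum_{a=1}^mK_aY_i^a[m-a].$$
3. Replace the baseline by
$$v_i^+=v_i+\sum_{a=M+1}^NK_aY_i^a[N-a]-\frac sA\big(Y_i^N[-2]-Y_i^N[-1]\big)\sin\phi_i .$$

The only messages are relayed measurements. If $\mathcal G$ has no edges, then $Y_i^a=y_i$ and there are no messages.

## IV. Performance Analysis

**Assumption 1 (Regularity).** There is a constant $\kappa\ge1$ such that

1. $p_i\le\kappa/n$ for every $i$;
2. $|B_i(2r)|\le\kappa\,b(r)$ for every $i$ and every $r\ge2$.

The first condition says that no load dominates. The second holds, with $\kappa$ independent of $n$, for the graph without edges, paths, lattices of fixed dimension, and the banded graphs of [1], [2]. Below, $c$ and $C$ denote positive constants that depend only on $\kappa$ and may change from line to line. We write $X\asymp Y$ if $cY\le X\le CY$.

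The main results are as follows.

**Theorem 1 (No communication).** *Let $\mathcal G$ have no edges, so that $\Lambda=\sigma^2q/U^2$, and let Assumption 1 hold. If $\Lambda\ge C$, $\tau\ge L$, and $n\ge\Lambda L^4$, then*
$$\frac{\sigma^2q}{\pi^2U}\big((L-4)^2-60\big)\ \le\ D^*(U)\ \le\ \frac{\sigma^2q}{\pi^2U}\,(L+C\log L)^2 .$$

**Theorem 2 (General graphs).** *Let Assumption 1 hold. If $\Lambda\ge C$, $\tau\ge C$, and $n\ge\Lambda L^4\,b(\Lambda^2\tau)$, then*
$$D^*(U)\asymp\frac{\sigma^2q}{U}\left(\int_\tau^{\Lambda\tau}\frac{dr}{r\sqrt{b(r)}}\right)^2 .$$

In both theorems, the PF algorithm gives the upper bound, and the lower bound holds for every $n$.

**Theorem 3 (Linear algorithms).** *For every graph and all weights $p_i$, there is an algorithm with $U_\infty+D_\infty<\infty$. There is a linear algorithm with this property if and only if $\mathcal G$ is connected.*

The lower bounds use two standard facts about mutual information, which we denote by $\mathbb I$.

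**Proposition 1.** *Let $\mathcal H$ be a $\sigma$-algebra.*

*(a) If $Z$ is a standard normal vector independent of $\mathcal H$, then for any random vector $Y$,*
$$\mathbb E\big|\mathbb E[Z\mid\mathcal H,Y]\big|^2\le2\,\mathbb I(Z;Y\mid\mathcal H).$$

*(b) ([13]) Let $\mathbb Eu^2<\infty$, and let $\xi$ be standard normal and independent of $(u,\mathcal H)$. Put $\operatorname{mmse}(\mathcal H,\lambda)=\mathbb E\big(u-\mathbb E[u\mid\mathcal H,\sqrt\lambda u+\xi]\big)^2$. This quantity is at most $\mathbb Eu^2$, and it does not increase when $\mathcal H$ or $\lambda$ grows. Moreover,*
$$\mathbb I(u;\sqrt\lambda u+\xi\mid\mathcal H)=\frac\lambda2\int_0^1\operatorname{mmse}(\mathcal H,t\lambda)\,dt .$$

Part (a) holds because a law with mean $\mu$ has relative entropy at least $|\mu|^2/2$ with respect to the standard normal law.

The theorems follow from five lemmas, which are proved in Section IV-A. The first three are lower bounds.

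**Lemma 1.** *If $\mathcal G$ has no edges, $\tau\ge1$, and $U_\infty\le U$, then for every integer $T\ge1$,*
$$\frac{\sigma\sqrt q}\pi\Big(\log\frac T\tau-4\Big)\le\sqrt{U(D_\infty+2U+2qT)} .$$

**Lemma 2.** *Let Assumption 1(2) hold, and let $\tau\ge1$ and $U_\infty\le U$. Let $\mathcal R$ be a finite set of powers of two, each at least $576\tau$, with largest element $R$. Then*
$$\frac{\sigma\sqrt q}{24}\sum_{r\in\mathcal R}\frac1{\sqrt{b(r)}}\le\sqrt{\kappa U(D_\infty+2U+4qR)} .$$

**Lemma 3.** *If $\mathcal G$ is disconnected, then every linear algorithm has $U_\infty+D_\infty=\infty$.*

The other two analyze the PF algorithm and supply its gains.

**Lemma 4.** *Let Assumption 1 hold, let the parameters be admissible, and put $P=qH+4\kappa^2b(N)V/n$. The PF algorithm satisfies*
$$U_\infty\le P+\frac CN\big(H(\Gamma^2P+s^2)+A^2\big),\qquad D_\infty\le V+Cs^2+\frac{2A^2}N .$$

**Lemma 5.** *(a) Let $b\equiv1$, $0<\beta\le1$, and $1/\beta\le M\le N/2$. There are gains with $h$ nonnegative and nonincreasing such that*
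$$H\le\frac{\log(\beta N)+C}{\pi\beta},\qquad V\le\frac{\sigma^2\beta}\pi\big(\log(\beta N)+C\big),$$
$$0<s^2\le C\sigma^2\beta\log\frac NM,\qquad \Gamma\le C\sqrt{\beta M},\qquad h_{N-M}\le\frac C{\sqrt{\beta N}} .$$

*(b) Let $r_0\ge2$ and $J\ge4$ be integers. Put $r_j=2^jr_0$, $N=r_{J+1}$, $M=0$, and $\Phi'=\sum_{j=0}^Jb(r_j)^{-1/2}$. There are admissible gains with $H\le6r_0$ and $V\le\sigma^2\Phi'^2/r_0$.*

**Proof of Theorem 1:** Here $\sigma^2q/U=\Lambda U$. Take $T=\lceil\Lambda\tau\rceil$ in Lemma 1. Then $\log(T/\tau)\ge L$ and $2U+2qT\le6\Lambda U$. The lower bound follows because $6\pi^2<60$.

For the upper bound, use Lemma 5(a) with
$$\beta=\frac{L+6\log L}{\pi\tau},\qquad N=\lceil L^3\Lambda\tau\rceil,\qquad M=\lceil N/L^2\rceil .$$
For large $\Lambda$, the hypotheses of that lemma hold, and $\Gamma h_{N-M}\le C/L\le\frac12$. Also $\beta N\le L^4\Lambda$, so $\log(\beta N)+C\le L+5\log L$. Hence
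$$qH\le U\Big(1-\frac{\log L}{2L}\Big),\qquad V\le\frac{\Lambda U}{\pi^2}(L+6\log L)^2,\qquad s^2\le C\Lambda UL\log L .$$
The condition on $n$ gives $P\le qH+CU/L^2$. Next, $\Gamma^2P\le CqLM\le CqN/L$. Since $qN\ge L^3\Lambda U$, we also have $s^2\le CqN/L$. Finally, $\sigma^2=\Lambda U\tau$ gives $A^2/N\le2U/L^3$. Lemma 4 now yields
$$U_\infty\le U\Big(1-\frac{\log L}{2L}+\frac CL\Big)\le U,\qquad D_\infty\le\frac{\Lambda U}{\pi^2}(L+C\log L)^2 .\qquad\blacksquare$$

**Proof of Theorem 2:** The function $b$ is nondecreasing, and $b(2r)\le\kappa b(r)$ for $r\ge2$. Thus $c\le\Phi\sqrt{b(\tau)}\le L$, which gives
$$c\Lambda U\le\sigma^2q\,\Phi^2/U\le\Lambda L^2U. \tag{2}$$
Moreover, if $\tau/24\le r_0\le1152\tau$ and $\frac12\log_2\Lambda\le J\le2\log_2\Lambda$, then
$$\sum_{j=0}^Jb(2^jr_0)^{-1/2}\asymp\Phi. \tag{3}$$
Indeed, replacing $r_0$ by $\tau$ changes each term by a bounded factor. The terms are nonincreasing, so changing their number by a bounded factor changes the sum by a bounded factor.

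For the lower bound, let $r_0$ be the least power of two with $r_0\ge576\tau$, and let $J=\lceil\frac12\log_2\Lambda\rceil$. Lemma 2 with $\mathcal R=\{2^jr_0:0\le j\le J\}$ and (3) give
$$D_\infty\ge c\,\sigma^2q\,\Phi^2/U-C\sqrt\Lambda\,U .$$
By (2), the last term is at most half of the first when $\Lambda$ is large.

For the upper bound, use Lemma 5(b) with $r_0=\lfloor\tau/12\rfloor$ and $J+1=\lfloor2\log_2\Lambda\rfloor$. Then $\Lambda^2\tau/48\le N\le\Lambda^2\tau$, $\Gamma=1$, and $qH\le U/2$. By (2) and (3),
$$s^2=V\le C\sigma^2q\,\Phi^2/U\le C\Lambda L^2U .$$
It follows that $P\le U/2+CU/L^2$ and $H(P+s^2)/N\le CUL^2/\Lambda$. Since $N\ge\tau$, we also have $A^2/N\le(q+\Lambda U\tau)/N\le CU/\Lambda$. Lemma 4 gives $U_\infty\le U$ and $D_\infty\le C\sigma^2q\,\Phi^2/U$. $\blacksquare$

**Proof of Theorem 3:** Ignore all edges, and run the PF algorithm with $N=1$, $M=0$, and $K_1=1$. Then $h_1=0$ and $s=\sigma$, so the parameters are admissible. Lemma 4, with $\kappa=n$, shows that both costs are finite.

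If $\mathcal G$ is connected, every load can run the same recursion $x_i[k+1]=x_i[k]+\gamma y_1[k-n]$, starting from zero. Then $D_\infty=0$, and $u[k+1]$ equals $u[k]-\gamma u[k-n]$ plus white noise. This recursion is stable for small $\gamma>0$. The disconnected case is Lemma 3. $\blacksquare$

**Comment on the number of loads:** A central controller with all measurements observes $g$ with noise variance $\sigma^2/n$. Its steady-state Kalman prediction variance $\Pi$ solves $\Pi^2=q(\Pi+\sigma^2/n)$. Thus every algorithm has $U_\infty\ge\sigma\sqrt{q/n}$, and the condition $n\ge\Lambda L^4$ in Theorem 1 is necessary up to the factor $L^4$.

**Comment on flat regions:** The disutility model advocated in [2] vanishes for small changes in consumption. All three theorems hold for such a model, $f_i(d)=(|d|-\alpha p_i)_+^2/p_i$, with any fixed $\alpha>0$. To see this, put $F(x)=(|x|-\alpha)_+^2$, so that the excess disutility is $\sum_ip_iF(x_i)-F(\bar x)$. The quantity
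$$(x_i-\bar x)^2-\big[F(x_i)-F(\bar x)-F'(\bar x)(x_i-\bar x)\big]$$
lies in $[0,4\alpha|x_i-\bar x|]$, and it vanishes unless $|x_i-\bar x|>|\bar x|-\alpha$. For every $R>0$, it is therefore at most
$$\frac{4\alpha}R(x_i-\bar x)^2+4\alpha R\,\mathbf 1\{|\bar x|\le R+\alpha\}.$$
Suppose that $U_\infty<\infty$. Since $\bar x=g-u$ and $|g[k]|\to\infty$ in probability, Chebyshev's inequality shows that the time average of $\Pr(|\bar x[k]|\le R+\alpha)$ tends to zero. Letting $R\to\infty$ shows that $D_\infty$ is unchanged.

### A. Proofs

In Lemmas 1–3 we may assume that $U_\infty$ and $D_\infty$ are finite, so that all signals are square integrable. Signals on a time window are treated as vectors, with Euclidean norm $|\cdot|$. The first-difference matrix is denoted by $\Delta$. Its norm is at most 2, and $\Delta^{-1}$ is the lower-triangular matrix of ones.

**Proof of Lemma 1:** Consider the window $k_0+1,\dots,k_0+T$. Let $U'$ and $D'$ be the averages of $\mathbb Eu[k]^2$ and $\mathbb E\operatorname{Var}_p(x[k])$ over it. Let $\mathcal H$ be generated by the seed and all noises up to time $k_0$, and put $\hat w_i=\mathbb E[w\mid\mathcal H,y_i]$.

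The noise $\xi_i[k]$ is independent of $w$, $u[k]$, and the past. Thus the chain rule, data processing, and Proposition 1 give
$$\mathbb E|\hat w_i|^2\le2\sum_k\mathbb I\big(u[k];y_i[k]\ \big|\ \mathcal H,(y_i[l])_{l<k}\big)\le TU'/\sigma^2 .$$

Let $X_i$ have entries $x_i[k]-g[k_0]$. This vector is determined by $\mathcal H$ and $y_i$, and $\bar X=\sqrt q\,\Delta^{-1}w-u$. Therefore
$$\sum_ip_i\mathbb E|X_i|^2=TD'+\mathbb E|\bar X|^2\le T(D'+2U'+2qT).$$
For any matrix $Q$ of operator norm at most one, it follows that
$$\mathbb E\langle\bar X,Qw\rangle=\sum_ip_i\mathbb E\langle X_i,Q\hat w_i\rangle\le\frac T\sigma\sqrt{U'(D'+2U'+2qT)} . \tag{4}$$

Choose
$$Q_{kl}=\frac{k-l}{\pi\big((k-l)^2+\tau^2\big)} .$$
This is a Toeplitz matrix. The classical Fourier series
$$\frac2\pi\sum_{a\ge1}\frac{a\sin at}{a^2+\tau^2}=\frac{\sinh\tau(\pi-t)}{\sinh\pi\tau},\qquad0<t<2\pi,$$
shows that its symbol, and hence its norm, is bounded by one. Also
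$$\mathbb E|Qw|^2\le\frac{2T}{\pi^2}\int_0^\infty\frac{da}{a^2+\tau^2}=\frac T{\pi\tau}.$$
The function $a/(a^2+\tau^2)$ is unimodal with maximum at most $\frac12$. Comparing its sum with its integral gives
$$\mathbb E\langle\Delta^{-1}w,Qw\rangle=\frac1\pi\sum_{a=1}^T\frac{(T-a)a}{a^2+\tau^2}\ge\frac T\pi\Big(\log\frac T\tau-2\Big).$$
Substituting in (4), and bounding $\mathbb E\langle u,Qw\rangle$ by Cauchy–Schwarz, we obtain
$$\frac{\sqrt q}\pi\Big(\log\frac T\tau-2\Big)\le\sqrt{\frac{U'}{\pi\tau}}+\frac1\sigma\sqrt{U'(D'+2U'+2qT)} .$$
The right-hand side is concave and increasing in $(U',D')$. Averaging over consecutive windows lets us replace this pair by $(U,D_\infty)$. Finally, $\sqrt{U/(\pi\tau)}=\sqrt{q/\pi}\le2\sqrt q/\pi$. $\square$

The next two proofs use Haar functions. For a dyadic time interval $I$, let $\chi_I$ equal $|I|^{-1/2}$ on the first half of $I$, $-|I|^{-1/2}$ on the second half, and zero elsewhere. For $|I|\ge4$, let $I'$ be the first half of $I$, and put
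$$Z_I=\langle w,\chi_I\rangle,\qquad\psi_I=-\chi_{I'} .$$
The $Z_I$ are independent standard normal variables. The $\psi_I$ are orthonormal and have zero sum. At the $t$-th point $k$ of $I'$, we have $\mathbb E\,g[k]Z_I=t\sqrt{q/|I|}$. Consequently,
$$\mathbb E\big[\langle g,\psi_I\rangle Z_I\big]=\frac{\sqrt{2q}}{16}|I|\ge\frac{\sqrt q}{12}|I|,\qquad\mathbb E\langle g,\psi_I\rangle^2\le q|I|^2 . \tag{5}$$
For the second bound, subtract the value of $g$ just before $I$ and apply Cauchy–Schwarz.

**Proof of Lemma 2:** Let $T$ be a multiple of $R$. List the dyadic intervals in $\{1,\dots,T\}$ with lengths in $\mathcal R$ as $I_1,I_2,\dots$, so that their last points $t_m$ are nondecreasing. Write $Z_m$, $\psi_m$, and $b_m$ for $Z_{I_m}$, $\psi_{I_m}$, and $b(|I_m|)$. Put
$$\hat Z_{i,m}=\mathbb E\big[Z_m\mid\mathcal Y_i[t_m],Z_1,\dots,Z_{m-1}\big].$$
The key step is to show that all time scales share one information budget:
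$$\sum_m\frac{\mathbb E\hat Z_{i,m}^2}{b_m}\le\frac{\kappa TU_T}{\sigma^2}\qquad\text{for every }i. \tag{6}$$

Fix $i$. Let $\mathcal H_{m,k}$ be generated by the seed, by $Z_1,\dots,Z_{m-1}$, and by the measurements in $\mathcal Y_i[t_m]$ taken before time $k$. The number of measurements in $\mathcal Y_i[t_m]$ taken at time $k$ is $n_{m,k}=|B_i(t_m-k)|$. Let $\iota_{m,k}$ be their mutual information with $Z_m$, given $\mathcal H_{m,k}$. Proposition 1(a) and the chain rule give
$$\mathbb E\hat Z_{i,m}^2\le2\sum_{k\le T}\iota_{m,k}.$$

The noises at time $k$ are independent of $(u[k],Z_m,\mathcal H_{m,k})$. Hence $\iota_{m,k}$ is the information that these measurements carry about $u[k]$ given $\mathcal H_{m,k}$, minus the same information given also $Z_m$. Their average is a sufficient statistic. Proposition 1(b), applied to $u[k]$, yields $\iota_{m,k}=n_{m,k}\,e_{m,k}/(2\sigma^2)$, where
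$$e_{m,k}=\int_0^1\Big[\operatorname{mmse}\Big(\mathcal H_{m,k},\frac{t\,n_{m,k}}{\sigma^2}\Big)-\operatorname{mmse}\Big(\mathcal H_{m,k}\vee\sigma(Z_m),\frac{t\,n_{m,k}}{\sigma^2}\Big)\Big]dt\ \ge0 .$$

If $k$ precedes $I_m$, then $\iota_{m,k}=0$. Indeed, $Z_m$ is then independent of the collection consisting of the seed, all $\xi$, the variables $w[1],\dots,w[k]$, and the other $Z$'s. For all other $k$, we have $n_{m,k}\le\kappa b_m$. In either case, $2\iota_{m,k}/b_m\le\kappa e_{m,k}/\sigma^2$.

For fixed $k$, we have $\mathcal H_{m,k}\vee\sigma(Z_m)\subseteq\mathcal H_{m+1,k}$ and $n_{m,k}\le n_{m+1,k}$. The term subtracted in $e_{m,k}$ is therefore at least the first term in $e_{m+1,k}$. Telescoping gives $\sum_me_{m,k}\le\mathbb Eu[k]^2$, which proves (6).

Now $\langle x_i,\psi_m\rangle$ is $\mathcal Y_i[t_m]$-measurable. By (6) and Cauchy–Schwarz,
$$\sum_m\frac{\mathbb E[\langle\bar x,\psi_m\rangle Z_m]}{\sqrt{b_m}}=\sum_{i,m}p_i\frac{\mathbb E[\langle x_i,\psi_m\rangle\hat Z_{i,m}]}{\sqrt{b_m}}\le\frac{\sqrt{\kappa TU_T}}\sigma\Big(\sum_{i,m}p_i\mathbb E\langle x_i,\psi_m\rangle^2\Big)^{1/2}. \tag{7}$$
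By $\bar x=g-u$, Bessel's inequality, and (5), the last sum is at most $T(D_T+2U_T+4qR)$.

There are $T/r$ intervals of length $r$. Summed over them, $\mathbb E[\langle u,\psi_m\rangle Z_m]$ is at most $\sqrt{TU_T}\sqrt{T/r}$. By (5), the left-hand side of (7) is thus at least
$$T\sum_{r\in\mathcal R}\frac1{\sqrt{b(r)}}\Big(\frac{\sqrt q}{12}-\sqrt{\frac{U_T}r}\Big).$$
Divide by $T$, let $T\to\infty$, and use $\sqrt{U/r}\le\sqrt q/24$. $\square$

**Proof of Lemma 3:** Let $S$ be a component of $\mathcal G$, and put $p=\sum_{i\in S}p_i\in(0,1)$. Let $X$ and $X'$ be the weighted means of the $x_i$ inside and outside $S$, so that $\bar x=pX+(1-p)X'$. On the horizon $T=2^J$, we have $X=Fy_S$ for a matrix $F$, where $y_S$ collects the measurements taken in $S$. If both costs are finite, then
$$\mathbb E|X-X'|^2+\mathbb E|g-X|^2+\mathbb E|y_S|^2=O(T). \tag{8}$$

For each dyadic $I\subseteq\{1,\dots,T\}$ with $|I|\ge4$, the variable $\langle X-X',\psi_I\rangle$ is linear in the noises. Let $\alpha_I$ and $\alpha'_I$ be its coefficient vectors on $w$ and $\xi_S$. Bessel's inequality and (8) give
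$$\sum_I\big(|\alpha_I|^2+|\alpha'_I|^2\big)=O(T). \tag{9}$$

Now add an arbitrary vector $\eta$ to $\xi_S$, and add $p\sigma F\eta$ to $g$. By induction on time, $u$ and $X'$ are unchanged, while $X$ increases by $\sigma F\eta$. Since $w=\Delta g/\sqrt q$,
$$\sigma\langle F\eta,\psi_I\rangle=\frac{p\sigma}{\sqrt q}\langle\alpha_I,\Delta F\eta\rangle+\langle\alpha'_I,\eta\rangle .$$
Hence $\alpha'_I=\sigma F^{\mathsf T}\psi'_I$, where $\psi'_I=\psi_I-p\Delta^{\mathsf T}\alpha_I/\sqrt q$. It follows that
$$\langle g,\psi_I\rangle=\langle g-X,\psi'_I\rangle+\sigma^{-1}\langle y_S,\alpha'_I\rangle+p\langle w,\alpha_I\rangle .$$
Multiply by $Z_I$ and take expectations. By (5),
$$\frac{\sqrt q}{12}|I|\le\Big(1+\frac{2|\alpha_I|}{\sqrt q}\Big)\big|\mathbb E[(g-X)Z_I]\big|+\frac{|\alpha'_I|}\sigma\big|\mathbb E[y_SZ_I]\big|+|\alpha_I| .$$

Sum over the fewer than $T$ intervals. For any random vector $Y$, we have $\sum_I|\mathbb E[YZ_I]|^2\le\mathbb E|Y|^2$. Thus (8), (9), and Cauchy–Schwarz bound the right-hand side by $O(T)$. The left-hand side equals $\sqrt q\,T(J-1)/12$. This is a contradiction as $J\to\infty$. $\square$

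**Proof of Lemma 4:** We write $\|\cdot\|_2$ and $\|\cdot\|_4$ for the $L^2$ and $L^4$ norms of a random variable.

*Step 1: the baselines stay together.* Condition on everything that occurred before the current epoch. Up to a term common to all loads, $v_i^+-v_i$ equals
$$e_i=\zeta_i-\Big(2s\sum_jp_j\cos\phi_j+\zeta'_i\Big)\sin\phi_i . \tag{10}$$
Here $\zeta_i$ is the measurement noise in the sum in step 3 of the algorithm. The term $\zeta'_i$ collects $w[-1]$ and the measurement noise of the two probing steps. Both are centered normal and independent of $(\theta,\theta')$, with variances at most $s^2$ and $2s^2$, respectively. Hence $\|e_i\|_4\le6s$ and $\|e_i-\bar e\|_4\le12s$.

Put $t_{ij}=v_i-v_j$. Averaging first over $\theta'$ and then over $\theta$ gives
$$\mathbb Ee_i=-s\sum_jp_j\,\mathbb E\sin\frac{\theta t_{ij}}\ell=-s\ell\sum_jp_j\frac{t_{ij}}{\ell^2+t_{ij}^2} .$$
In particular, $\mathbb E\bar e=0$. This restoring force decays with distance, so we test it against a fourth moment. Let $\delta_i=v_i-\bar v$ and $\Psi=\sum_ip_i\delta_i^4$. We use the inequalities
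$$(\delta_i^3-\delta_j^3)t_{ij}\ge\frac{t_{ij}^4}4,\qquad\frac{t^4}{\ell^2+t^2}\ge t^2-\ell^2,$$
and the identity $\sum_{i,j}p_ip_jt_{ij}^2=2\operatorname{Var}_p(v)$. Symmetrizing in $i$ and $j$ gives
$$4\sum_ip_i\delta_i^3\,\mathbb Ee_i=-2s\ell\sum_{i,j}p_ip_j\frac{(\delta_i^3-\delta_j^3)t_{ij}}{\ell^2+t_{ij}^2}\le-s\ell\operatorname{Var}_p(v)+\frac{s\ell^3}2 .$$
Since $(\delta+e)^4\le\delta^4+4\delta^3e+8\delta^2e^2+3e^4$ and $\ell=2000s$,
$$\mathbb E\Psi^+\le\Psi-(2000-1152)s^2\operatorname{Var}_p(v)+Cs^4 .$$
Initially $\Psi=0$. Taking full expectations and summing, we find that the average of $\mathbb E\operatorname{Var}_p(v)$ over any initial run of epochs is at most $Cs^2$.

*Step 2: excess disutility.* For $0\le m\le N$, let $\eta_i[m]$ be the measurement noise in $\sum_{a=1}^mK_aY_i^a[m-a]$. It is centered, is independent of $v$, and has variance at most $V$. For $0\le m<N$, the quantity $x_i[m]-v_i-\eta_i[m]$ is the same for all $i$. Thus
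$$\mathbb E\operatorname{Var}_p(x[m])\le\mathbb E\operatorname{Var}_p(v)+V .$$
In the two probing steps, the same bound holds with $A^2$ in place of $V$, because $\mathbb E[\cos\phi_i\mid v]=0$. With Step 1, this proves the bound on $D_\infty$.

*Step 3: mismatch.* In $\sum_ip_iY_i^a$, the measurement of load $j$ has weight
$$\sum_{i\in B_j(a)}\frac{p_i}{|B_i(a)|}\le\frac{\kappa^2}n ,$$
and these weights sum to one. Therefore $\mathbb E\bar\eta[m]^2\le\varepsilon^2$, where $\varepsilon^2=\kappa^2b(N)V/n$. For $0\le m<N$,
$$\sum_{a=0}^mK_au[m-a]=u[0]+\sqrt q\sum_{l=1}^mw[l]-\bar\eta[m] . \tag{11}$$
In this step only, let $u[N]$ denote the value defined by (11) with $m=N$. By (1), $u[m]=h_mu[0]+\tilde u[m]$, where
$$\tilde u[m]=\sqrt q\sum_{l=1}^mh_{m-l}w[l]-\sum_{l=0}^m(h_l-h_{l-1})\bar\eta[m-l],\qquad h_{-1}=0 .$$
The two sums are centered, independent of each other, and independent of $u[0]$. Monotonicity of $h$ gives $\sum_l|h_l-h_{l-1}|\le2$. Hence $\mathbb E\tilde u[m]^2\le qH+4\varepsilon^2=P$, and
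$$\mathbb Eu[m]^2\le h_m^2\,\mathbb Eu[0]^2+P . \tag{12}$$

The value of $u[0]$ in the next epoch is $u^+[0]=g[N+2]-\bar v^+$. By (10) and (11), it equals $\sum_{a=0}^MK_au[N-a]$ plus three terms:

- the part of $\bar\eta[N]$ with $a\le M$, whose norm is at most $\varepsilon$;
- the mean probe correction, whose norm is at most $4s$;
- two increments of $g$.

Thus
$$\|u^+[0]\|_2\le\Gamma h_{N-M}\|u[0]\|_2+\Gamma\sqrt P+\varepsilon+4s+\sqrt{2q} .$$
We have $\Gamma h_{N-M}\le\frac12$ and $q,\varepsilon^2\le P$, and $\mathbb Eu[0]^2=3q$ in the first epoch. It follows that $\mathbb Eu[0]^2\le C(\Gamma^2P+s^2)$ in every epoch. In the probing steps, the mismatch has norm at most $\|u[0]\|_2+\sqrt{2q}+A$. Summing (12) over an epoch and adding these two steps proves the bound on $U_\infty$. $\square$

**Proof of Lemma 5:** We construct power series with $K(z)h(z)=1/(1-z)$, which implies (1).

(a) Take the half-order integrator
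$$K(z)=\Big(\frac{1-(1-\beta)z}{1-z}\Big)^{1/2},\qquad h(z)=\big[(1-z)(1-(1-\beta)z)\big]^{-1/2}.$$
The coefficients, for $a\ge0$, are
$$h_a=\frac1\pi\int_0^1\frac{(1-\beta t)^a}{\sqrt{t(1-t)}}\,dt,\qquad K_{a+1}=\frac\beta\pi\int_0^1(1-\beta t)^a\sqrt{\frac{1-t}t}\,dt .$$
The first formula follows by summing a geometric series and using
$$\frac1\pi\int_0^1\frac{dt}{(X+Yt)\sqrt{t(1-t)}}=\frac1{\sqrt{X(X+Y)}} .$$
The second follows from $K(z)=(1-(1-\beta)z)h(z)$. In particular, both sequences are positive, and $h$ is nonincreasing.

Use $(1-\beta t)^a\le e^{-\beta at}$. For $h_a$, also use $(1-t)^{-1/2}\le1+t$ on $[0,\frac12]$; the remaining part of the integral is at most $e^{-\beta a/2}$. This gives
$$K_{a+1}\le\min\Big\{\beta,\sqrt{\frac\beta{\pi a}}\Big\},\qquad h_a\le\min\Big\{1,\frac1{\sqrt{\pi\beta a}}+\frac C{(\beta a)^{3/2}}\Big\}.$$
The stated estimates follow by summation, using the first bound in each minimum for $a\le1/\beta$ and the second for $a>1/\beta$.

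(b) Put $\omega_j=b(r_j)^{-1/2}/\Phi'$, so that $\sum_j\omega_j=1$. Let $c_j=2^{-j}\omega_j$ for $1\le j\le J$, and let $c_0=1-\sum_{j\ge1}c_j\ge\omega_0$. Define $h_0=1$ and
$$h_a=\Big(\sum_{j=0}^Jc_j\min\{1,r_j^2/a^2\}\Big)^{1/2},\qquad a\ge1 .$$
Then $h_a=1$ for $a\le r_0$, the sequence $h_a$ is nonincreasing, and $ah_a$ is nondecreasing. Moreover,
$$H\le3\sum_jc_jr_j\le6r_0,\qquad h_N^2\le H/N\le\tfrac14 .$$

Let $\rho_a=h_{a-1}-h_a\ge0$, $\rho(z)=\sum_{a\ge1}\rho_az^a$, and $K(z)=1/(1-\rho(z))$. Then $K(z)h(z)=1/(1-z)$. The gains are nonnegative and vanish for $1\le a\le r_0$, while $K_{r_0+1}>0$. Hence they are admissible.

Since $ah_a$ is nondecreasing, $a\rho_a\le h_{a-1}$. Thus, coefficient by coefficient,
$$K'(z)=\rho'(z)K(z)^2\le h(z)K(z)^2=\frac{K(z)}{1-z} .$$
Together with (1), this gives $aK_a\le\sum_{l<a}K_l\le1/h_a$. For $r_j<a\le r_{j+1}$, we have $a^2h_a^2\ge c_jr_j^2\ge\omega_jr_0r_j$. There are $r_j$ such values of $a$, so
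$$V\le\sigma^2\sum_{j=0}^J\frac1{\omega_jr_0\,b(r_j)}=\frac{\sigma^2\Phi'^2}{r_0} .\qquad\square$$

## V. Comparison with the DGP Algorithm

### A. Effect of network size and structure

Under the hypotheses of Theorem 2, evaluating $\Phi$ gives the following orders.

| Communication graph | $b(r)$ | $D^*(U)$ |
|---|---|---|
| No edges | $1$ | $\sigma^2(q/U)L^2$ |
| Isolated cliques of size $m$ | $m$ | $\sigma^2(q/U)L^2/m$ |
| Banded graph of [1], [2], with reach $n_0$ | $n_0r$ | $\sigma^2(q/U)^2/n_0$ |
| Lattice of dimension $d$ | $r^d$ | $\sigma^2(q/U)^{1+d}$ |

None of these depends on $n$. In this sense, the suggestion in [2] is correct for the optimal algorithm: the frequency removes the effect of network size. It does not remove the effect of structure. On a lattice, what matters is the number of loads that can be reached within the response time $\tau$.

### B. DGP on a path

Consider identical loads on a path. With the vanishing step sizes of [2], DGP cannot track a random walk, so we give it constant step sizes $\alpha,\gamma>0$. In our variables, it reads
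$$x[k+1]=x[k]-\alpha L_{\mathcal G}\,x[k]+\gamma y[k],$$
where the Laplacian $L_{\mathcal G}$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$. Finite costs require $\gamma<2$ and $\alpha\lambda_n<2$. Diagonalizing gives
$$U_\infty=\frac{q+\gamma^2\sigma^2/n}{\gamma(2-\gamma)},\qquad D_\infty=\frac{\gamma^2\sigma^2}n\sum_{j=2}^n\frac1{\alpha\lambda_j(2-\alpha\lambda_j)} .$$
The constraint $U_\infty\le U$ forces $\gamma\ge q/(2U)$. On a path, $\lambda_n\ge2$ and $\lambda_2\le\pi^2/n^2$. Keeping only the term $j=2$, we obtain
$$D_\infty\ge\frac n{8\pi^2}\,\sigma^2\Big(\frac qU\Big)^2 .$$
This exceeds $D^*(U)$ by a factor of order $n$. The growth is of the kind found in [7] for distributed averaging integral control. In the present model, it can be removed without adding a link or a central node.

## VI. Conclusion

We determined the trade-off between mismatch and excess consumer disutility for a large population of loads facing a persistent imbalance. Without communication, a half-order integrator combined with a nonlinear probe achieves the optimal leading constant, while no linear algorithm keeps both costs finite. With communication, the order of the optimum depends on the graph only through the sizes of its neighborhoods.

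The model has limits. Estimation errors are independent and Gaussian, and generator dynamics enter only through them. The PF algorithm uses a shared clock and seed, and it needs $q$, $\sigma$, $b$, and each load's own weight $p_i$. Its constants have not been optimized, and we have not tested it in simulation.

We also imposed no consumption bounds or actuator lags, so the question in [2] about optimal points on the boundary is not addressed. Such restrictions only shrink the class of algorithms, and the lower bounds remain valid under them. Finding matching algorithms for bounded loads and a mean-reverting imbalance is a natural next problem. So is finding the exact constant in Theorem 2.

## References

[1] C. Zhao, U. Topcu, and S. H. Low. Optimal load control via frequency measurement and neighborhood area communication. *IEEE Trans. Power Systems*, 2013.

[2] J. Brooks and P. Barooah. Distributed demand-side contingency-service provisioning while minimizing consumer disutility through local frequency measurements and inter-load communication. arXiv:1704.04586, 2017.

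[3] F. Dörfler and S. Grammatico. Gather-and-broadcast frequency control in power systems. arXiv:1605.09560, 2016.

[4] E. Weitenberg, Y. Jiang, C. Zhao, E. Mallada, C. De Persis, and F. Dörfler. Robust decentralized secondary frequency control in power systems: merits and trade-offs. arXiv:1711.07332, 2017.

[5] J. Zhang and E. Modiano. Joint frequency regulation and economic dispatch using limited communication. arXiv:1805.10516, 2018.

[6] H. Flamme, E. Tegling, and H. Sandberg. Performance limitations of distributed integral control in power networks under noisy measurements. arXiv:1709.08893, 2017.

[7] E. Tegling and H. Sandberg. Noise-induced limitations to the scalability of distributed integral control. arXiv:1802.03187, 2018.

[8] H. S. Witsenhausen. A counterexample in stochastic optimum control. *SIAM J. Control*, 1968.

[9] G. Chen and D. Gündüz. The control plant as a communication channel: implicit communication for decentralized LQG control. arXiv:2605.01903, 2026.

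[10] S. Y. Park and A. Sahai. An approximate solution to the decentralized two-controller infinite-horizon scalar LQG problem, Parts I and II. arXiv:1308.5044 and arXiv:1308.5042, 2013.

[11] H. Fichtenberger, M. Henzinger, and J. Upadhyay. Constant matters: fine-grained error bound on differentially private continual observation. In *ICML*, 2023.

[12] M. Henzinger, J. Upadhyay, and S. Upadhyay. Almost tight error bounds on differentially private continual counting. arXiv:2211.05006, 2022.

[13] D. Guo, S. Shamai, and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Information Theory*, 2005.

[14] A. El Gamal. The capacity of the physically degraded Gaussian broadcast channel with feedback. *IEEE Trans. Information Theory*, 1981.

[15] C. Tepedelenlioglu and A. B. Narasimhamurthy. Universal distributed estimation over multiple access channels with constant modulus signaling. *IEEE Trans. Signal Processing*, 2010.

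[16] A. Rahimi and B. Recht. Random features for large-scale kernel machines. In *NIPS*, 2007.
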